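# Large Weights and Depth Separation in ReLU Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We characterize when superpolynomially large weights increase the approximation power of polynomial-size ReLU networks of a given depth. For polynomially bounded targets and input distributions with almost-bounded conditional densities, Vardi and Shamir showed that large weights can be eliminated by passing from depth $k$ to depth $3k+3$. We prove, for every $k\ge2$, that they can be eliminated at depth $k$ itself if and only if, with polynomially bounded weights, depth $k+1$ is no more powerful than depth $k$. The proof is a nonasymptotic transformation that turns any depth separation into a weight separation. For one hidden layer, we obtain an unconditional exponential separation with nearly matching bounds. We also show that large weights help at every depth if and only if the depth hierarchy of threshold circuits is infinite. The equivalence between weight separation and depth separation holds for threshold circuits as well.

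## 1 Introduction

The subject of this paper is the role of weight magnitude in approximation by ReLU networks of fixed depth and polynomial size. Bounds on the weights are a common hypothesis, both in generalization theory [2] and in lower bounds on network size [4]. It is therefore natural to ask whether they entail a loss of generality.

Vardi and Shamir [14] showed that, under mild conditions on the input distribution, a depth-$k$ network approximating a polynomially bounded function can be replaced by a network of depth $3k+3$ with polynomially bounded size and weights. This leaves open whether any increase in depth is necessary. Our main result is that this question coincides, at every depth, with the depth separation problem: *large weights add power at depth $k$ exactly when one more layer does*. Whenever they add power, an arbitrarily slow superpolynomial growth of the weights suffices.

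There are three further contributions. The first is the transformation behind the equivalence. From an arbitrary function separating depth $k+1$ from depth $k$, we form a weighted sum of depth-$k$ networks, append a perturbed rounding of this sum to the input in binary, and take the difference between the two as the new target. Large weights recover the difference by cancellation, whereas small weights cannot predict its sign. The analysis uses a Hilbert space version of Levin's proof of the XOR lemma [9]. That Levin's proof can be based on hardness against linear combinations was observed by Chen, Lyu, and Williams [3].

The second contribution is an unconditional result for one hidden layer. We exhibit a $\pm1$-valued function of $d$ variables that is realized by $O(d)$ neurons, but whose approximation requires a path norm exponential in $d$, regardless of width. The idea of concentrating the input distribution where a large weighted sum nearly cancels is due to Goldmann, Håstad, and Razborov [6], who used it to separate large from small weights in depth-two threshold circuits. Our example is a variant of theirs, with random coefficients as in Sherstov [13], and its path-norm bounds match to within a factor $O(d)$.

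The third contribution concerns threshold circuits. There, large weights can be removed with one additional layer [6, 7], and small-weight circuits of depth three are more powerful than those of depth two [8]. We show, for every $k\ge2$, that large weights add power at depth $k$ if and only if depth $k+1$ is more powerful than depth $k$ with small weights. We are not aware of an earlier general implication from depth separation to weight separation in either model.

For $k\ge3$, our results are equivalences and do not give unconditional separations. The known depth separations in the present setting are between depths two and three, as in [4, 5]. Safran's recent hierarchy for all adjacent depths [12] uses distributions with no mass in any box of polynomial radius, and so lies outside this setting.

*Notation.* We write $\rho(u)=\max\{u,0\}$ and $e(u)=\exp(2\pi\mathrm{i}u)$. The base-$2$ and natural logarithms are $\log$ and $\ln$. The norm of the complex space $L^2(\mu)$ is $\|\cdot\|_\mu$, and $\operatorname{dist}_\mu$ is the associated distance. Sequences are indexed by $n\ge2$, and are *polynomially bounded* if they are at most $n^c$ for a constant $c$.

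### 1.1 Basic definitions and outline

**Definition 1.1.** For $k\ge2$, let $\mathcal R_k(W,B)$ be the set of real-valued functions
$$T_k\circ\rho\circ T_{k-1}\circ\cdots\circ\rho\circ T_1,$$
where the $T_i$ are affine, each hidden layer has at most $W$ neurons, and all weights and biases are at most $B$ in absolute value. The input dimension will be clear from the context. For a probability measure $\mu$ on $[0,1]^d$, set
$$\mathcal E_k(f,\mu;W,B):=\inf_{h\in\mathcal R_k(W,B)}\|f-h\|_\mu .$$

By induction over the layers, if $d\le s$ and $h\in\mathcal R_k(s,s)$, then for $x,x'\in[0,1]^d$,
$$|h(x)|\le(2s^2)^k,\qquad |h(x)-h(x')|\le s^{2k}\|x-x'\|_\infty. \tag{1}$$
Linear combinations of networks are formed by placing them in parallel, and depth can be increased through $u=\rho(u)-\rho(-u)$. Fixing $j$ inputs at values in $[0,1]$ multiplies the bound on the first-layer biases by at most $j+1$.

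Some regularity of $\mu$ is needed for the question to be meaningful, as a jump between two exponentially close points trivially requires large weights. We use the condition of [14]. If $\mu$ has a density, let $p_i(\cdot\mid x_{-i})$ be the conditional density of the $i$-th coordinate given the others, and put
$$\tau_\mu(T):=\max_i\ \mu\bigl\{x:\ \sup_u p_i(u\mid x_{-i})>T\bigr\}.$$

**Definition 1.2.** Let $\mu_n$ be probability measures on $[0,1]^{d_n}$, with $d_n$ polynomially bounded. A sequence $(f_n)$ is *$k$-approximable* if, for every $a$, there is a $c$ such that
$$\mathcal E_k(f_n,\mu_n;n^c,n^c)\le n^{-a}\quad\text{for all large }n.$$
The sequence $(f_n,\mu_n)$ is a *problem* if $\sup|f_n|$ is polynomially bounded, the $\mu_n$ have densities, and for every $a$ there is a $c$ with $\tau_{\mu_n}(n^c)\le n^{-a}$ for all $n$.

We denote the class of $k$-approximable problems by $\mathsf S_k$. The class $\mathsf L_k$ is defined in the same way, with the weight bound $n^c$ replaced by $\infty$.

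**Theorem 1.3** (Vardi and Shamir [14]). *For every $k\ge2$, we have $\mathsf L_k\subseteq\mathsf S_{3k+3}$.*

In [14], problems are indexed by their dimension. Our indexing reduces to theirs by appending independent uniform coordinates, which can afterwards be fixed without increasing the error.

Section 2 develops the lower bounds and Section 3 the corresponding network construction. Section 4 combines them into a nonasymptotic transfer theorem. Section 5 deduces the equivalence and its consequences for threshold circuits.

## 2 Approximation Error Lower Bounds

We begin with two tools. The *smoothing* of a random vector $\beta\in\{0,1\}^\ell$ is
$$\tilde\beta:=\tfrac78\beta+\tfrac18U,$$
where $U$ is uniform on $[0,1]^\ell$ and independent of all other variables. Its conditional densities are at most $8$. With $r(u):=\rho(2u-\frac12)-\rho(2u-\frac32)$, we have
$$r(\tilde\beta_i)=\beta_i,\qquad r(\tilde\beta_i+\tilde\beta_j-1)=\beta_i\beta_j. \tag{2}$$

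Second, the Fourier series of the triangle wave gives, for $|u|\le R$,
$$\rho(u)=\frac u2+\frac R4-\sum_{j\ge1\text{ odd}}\frac{2R}{\pi^2j^2}\cos\frac{\pi ju}{R}. \tag{3}$$
The coefficients in the sum add up to $R/4$, and those with $j>N$ add up to at most $R/(4N)$.

### 2.1 The case of one hidden layer

For a network $h(x)=c_0+\sum_ic_i\rho(w_i\cdot x+b_i)$, define the path norm
$$\Pi(h):=\sum_i|c_i|\,(\|w_i\|_1+|b_i|).$$

**Theorem 2.1.** *For every integer $b\ge1$, there are a distribution $\nu$ on $[0,1]^d$, with $d\le300b$ and all conditional densities at most $8$, and a function $F$ with values $\pm1$ on the support of $\nu$, such that the following statements hold.*

1. *$F$ agrees $\nu$-almost surely with a network in $\mathcal R_2(2d,d2^b)$ of path norm at most $26d2^b$.*
2. *$F$ agrees $\nu$-almost surely with a network in $\mathcal R_3(d,d)$.*
3. *Every network $h$ with one hidden layer satisfies $\|F-h\|_\nu\ge1-175\cdot2^{-b}\,\Pi(h)$.*

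*Proof.* See Appendix A. ∎

Networks in $\mathcal R_2(W,B)$ have path norm at most $(d+1)WB^2$. Error $1/2$ therefore requires $WB^2\ge2^{\Omega(d)}$, and in particular $\mathsf L_2\ne\mathsf S_2$.

The proof relies on a spectral estimate specific to one hidden layer. The rest of this section replaces that estimate by a reduction valid at every depth.

### 2.2 Extracting a hard phase

Fix $k\ge2$ and a probability measure $\mu$ on $[0,1]^d$, not necessarily with a density. Let $\mathcal K(H)$ be the closure in $L^2(\mu)$ of the set of finite sums
$$\sum_i\alpha_ih_i,\qquad h_i\in\mathcal R_k(H,H),\quad\alpha_i\in\mathbb C,\quad\sum_i|\alpha_i|\le1.$$
This set is convex, and it is invariant under conjugation and under multiplication by complex numbers of modulus one. Rescaling the output layer shows that $\lambda\mathcal K(H)\subseteq\mathcal K(\lambda H)$ for $\lambda\ge1$.

**Lemma 2.2.** *Let $q\ge\max\{d,2\}$, $N=q^3(2q^2)^k$, and $M\ge N$ be integers. Suppose that $f\in\mathcal R_{k+1}(q,q)$ satisfies*
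$$\mathcal E_k(f,\mu;M^{20k},M^{20k})>3/q. \tag{4}$$
*Then there is a $g\in\mathcal R_k(N,N)$ with $\operatorname{dist}_\mu(e(g),\mathcal K(M^2))>2/N$.*

*Proof.* Suppose that no such $g$ exists. Write $f=c_0+\sum_{i\le q}c_i\rho(g_i)$, with $|c_i|\le q$ and $g_i\in\mathcal R_k(q,q)$. By (1), $|g_i|\le R:=(2q^2)^k$.

For $j\le N$, the function $jg_i/(2R)$ belongs to $\mathcal R_k(N,N)$. Hence $e(jg_i/(2R))$ is within $2/N$ of $\mathcal K(M^2)$, and so is its real part $\cos(\pi jg_i/R)$. Since $g_i$ and the constant $1$ belong to $\mathcal K(M^2)$, expansion (3) gives
$$\operatorname{dist}_\mu\bigl(\rho(g_i),R\,\mathcal K(M^2)\bigr)\le\frac R4\cdot\frac2N+\frac R{4N}\le\frac RN .$$
It follows that $f$ is within $q^2R/N=1/q$ of $(q+q^2R)\mathcal K(M^2)\subseteq\mathcal K(M^3)$.

The set $\mathcal R_k(M^3,M^3)$ is symmetric and contains zero. Taking real parts, we thus find a finite convex combination of its elements within $2/q$ of $f$. By (1), these elements are bounded by $M^{7k}$.

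We now apply Maurey's sampling argument (see [1]). The average of $q^2M^{14k}$ independent draws from the convex combination has expected squared distance at most $q^{-2}$ from it. Some such average is therefore within $3/q$ of $f$. It has width at most $M^{14k+5}$ and weights at most $M^3$, which contradicts (4). ∎

### 2.3 Amplification by products

Lemma 2.2 gives only mild hardness. Products of independent copies turn it into a bound on correlations, at no cost in depth.

**Lemma 2.3.** *Let $s\ge md$ and $H\ge2s^2$. Let $u_1,\dots,u_m:[0,1]^d\to\mathbb C$ be measurable functions of modulus one, $t$ of which have distance at least $\varepsilon$ from $\mathcal K(H)$. For independent $x_1,\dots,x_m\sim\mu$ and every $h\in\mathcal R_k(s,s)$,*
$$\Bigl|\mathbb E\Bigl[h(x_1,\dots,x_m)\prod_{j=1}^mu_j(x_j)\Bigr]\Bigr|\le(2s^2)^k\exp(-t\varepsilon^2/2)+\frac{ts}H .$$

*Proof.* We may assume that the functions in question are $u_1,\dots,u_t$. For $j\le t$, let $p_j$ be the metric projection of $u_j$ onto $\mathcal K(H)$. Set $w_j=u_j-p_j$ and $\alpha_j=\operatorname{Re}\langle w_j,p_j\rangle$.

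The variational inequality for projections and the rotation invariance of $\mathcal K(H)$ give $|\langle w_j,\phi\rangle|\le\alpha_j$ for all $\phi\in\mathcal K(H)$. In particular, $\alpha_j\ge0$. From
$$1=\|p_j\|_\mu^2+\|w_j\|_\mu^2+2\alpha_j$$
we obtain $\|p_j\|_\mu^2\le1-\varepsilon^2$ and $\alpha_j\le1/2$.

Next, with the $j$-th factor evaluated at $x_j$, expand
$$\prod_{j\le m}u_j=\prod_{j\le t}p_j\prod_{j>t}u_j+\sum_{i\le t}\Bigl(\prod_{j<i}p_j\Bigr)w_i\Bigl(\prod_{j>i}u_j\Bigr).$$
By (1) and independence, the first term contributes at most $(2s^2)^k(1-\varepsilon^2)^{t/2}$.

For the $i$-th summand, fix all blocks other than $x_i$. The restriction $h'$ of $h$ has first-layer biases at most $2s^2\le H$, so that $(H/s)h'\in\mathcal R_k(H,H)$. Hence $|\mathbb E[w_ih']|\le s/H$. The remaining factors have $L^1$-norm at most one, and summing over $i$ finishes the proof. ∎

### 2.4 Lower bound for perturbed roundings

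We now form a sum that is hard at all frequencies in a wide range.

**Definition 2.4.** Let $Q,M\ge2$ be integers and let $\bar g:[0,1]^d\to[-Q,Q]$ be measurable. Set
$$\gamma=\frac1{7Q^2},\qquad t=\lceil4Q^2\ln M\rceil,\qquad I=\Bigl\lfloor\frac{3\ln M}{\ln(1+\gamma)}\Bigr\rfloor,\qquad m=t(I+1).$$
Let $v_1,\dots,v_m$ list each of the numbers $M(1+\gamma)^{-i}$, $0\le i\le I$, exactly $t$ times. Draw $x=(x_1,\dots,x_m)\sim\mu^m$ and an independent uniform sign $\sigma$, and put
$$S(x)=\sum_{j=1}^mv_j\bar g(x_j).$$
The *perturbed rounding* of $S$ is the random integer $y$ with
$$\Pr(y=a\mid x,\sigma)=\Lambda(a-S(x)-\sigma),\qquad\Lambda(u):=\max\{1-|u|,0\}.$$

Thus $y$ is the unbiased randomized rounding of $S+\sigma$. We record that
$$|y-S-\sigma|<1,\qquad\mathbb E[\sigma(y-S)]=1,\qquad|y|\le Y:=mMQ+1. \tag{5}$$
Moreover, $Q\le t\le m=O(Q^4\log^2M)$, and $m$ depends on $Q$ and $M$ only.

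The next result shows that $\sigma$ is hard to predict, even if a different network may be used for each value of $y$.

**Proposition 2.5.** *Suppose that $\operatorname{dist}_\mu(e(\bar g),\mathcal K(M^2))\ge2/Q$. For every $s\ge md$ and every family $(h_a)_{a\in\mathbb Z}$ in $\mathcal R_k(s,s)$,*
$$|\mathbb E[\sigma h_y(x)]|\le\frac{14\,(2s^2)^{k+1}}M .$$

*Proof.* Put $A=(2s^2)^k$. If $2s^2>M^2$, the claim follows from (1), so assume that $2s^2\le M^2$. With $\psi(u)=\frac12(\Lambda(u-1)-\Lambda(u+1))$, we have
$$\mathbb E[\sigma h_y(x)]=\sum_{|a|\le Y}\mathbb E[\psi(a-S)h_a(x)]. \tag{6}$$
The Fourier transform of $\psi$ satisfies
$$|\hat\psi(\xi)|=|\sin2\pi\xi|\Bigl(\frac{\sin\pi\xi}{\pi\xi}\Bigr)^2\le\min\Bigl\{2\pi|\xi|,\frac1{\pi^2\xi^2}\Bigr\},\qquad\int|\hat\psi|\le1.$$
As $\psi$ is continuous, Fourier inversion holds pointwise and yields
$$|\mathbb E[\psi(a-S)h_a]|\le\int|\hat\psi(\xi)|\,\bigl|\mathbb E[e(-\xi S)h_a]\bigr|\,d\xi. \tag{7}$$
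The ranges $|\xi|<1/M$ and $|\xi|>M^2$ together contribute at most $(2\pi+2/\pi^2)A/M^2\le7A/M^2$.

Now let $1/M\le|\xi|\le M^2$. Then $1\le|\xi|M\le M^3$, so there is an $i\in\{0,\dots,I\}$ with
$$\omega:=|\xi|M(1+\gamma)^{-i}\in[1,1+\gamma).$$
Consequently, $t$ of the factors of $e(-\xi S)=\prod_je(-\xi v_j\bar g(x_j))$ have the form $e(\pm\omega\bar g)$. Since
$$|e(\omega\bar g)-e(\bar g)|\le2\pi\gamma Q<1/Q,$$
these factors have distance at least $1/Q$ from $\mathcal K(M^2)$. Lemma 2.3 and the choice of $t$ give
$$|\mathbb E[e(-\xi S)h_a]|\le\frac{A+ts}{M^2}\le\frac{2A}{M^2}.$$

Hence (7) is at most $9A/M^2$. The sum (6) has $2Y+1\le3mMQ\le3s^2M$ terms, and is therefore at most $27s^2A/M$ in absolute value. ∎

## 3 A Constructive Approximation Error Upper Bound

Our target will be $y-S(x)$, with the binary digits of $y$ appended to the input. If $\bar g$ varied continuously, knowledge of $y$ could confine a coordinate of $x$ to a very short interval, making its conditional density too large. We avoid this by quantizing the first hidden layer.

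**Lemma 3.1.** *Let $N\ge\max\{d,2\}$ be an integer, $g\in\mathcal R_k(N,N)$, $0<\eta\le1$, and $Q=32N^{3k+2}$. There is a measurable $\bar g:[0,1]^d\to[-Q,Q]$ such that*

1. *$|g-\bar g|\le1/(8N)$ on $[0,1]^d$;*
2. *$\bar g$ takes at most $Q$ values on each line parallel to a coordinate axis;*
3. *$\|\bar g-\hat g\|_\mu\le\eta$ for some $\hat g\in\mathcal R_k(Q,Q/\eta^2)$.*

*Proof.* See Appendix B. ∎

Given $N$, $g$, and $M$, take $Q$ as in Lemma 3.1 and $m$ as in Definition 2.4. Apply the lemma with $\eta=1/(mM^2)$, and form $x,\sigma,S,y$ from the resulting $\bar g$.

Let $z=(z_0,\dots,z_{\ell-1})$ be the smoothing of the $\ell=\lceil\log(2Y+1)\rceil$ binary digits of $y+Y$. Denote the distribution of $(x,z)$ by $\nu$, and let $F$ be the function
$$\sum_{i=0}^{\ell-1}2^ir(z_i)-Y-\sum_{j=1}^mv_j\bar g(x_j), \tag{8}$$
truncated to $[-2,2]$. By (2) and (5), the truncation is almost surely inactive and $F=y-S$.

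**Proposition 3.2.** *We have*
$$\mathcal E_k\bigl(F,\nu;\,mQ+2\ell,\,2Qm^3M^5\bigr)\le1/M.$$
*If $\mu$ has a density, then so does $\nu$, and $\tau_\nu(T^2)\le\tau_\mu(T)+4Q/T$ for all $T\ge3$.*

*Proof.* Replace $\bar g$ by $\hat g$ in (8). The resulting $L^2(\nu)$-error is at most $mM\eta=1/M$. Place the $m$ copies of $\hat g$ in parallel. The nonnegative numbers $r(z_i)$ need two first-layer neurons each and can be passed unchanged through any further hidden layers.

This gives depth $k$ and width at most $mQ+2\ell$. The output bias is at most $Y+mMQ/\eta^2\le2Qm^3M^5$, and all other weights obey the same bound.

For the second claim, note that $\nu$ has density $8^\ell\Pr(y=a\mid x)\prod_jp(x_j)$ when $z$ lies in the box encoding $a$, where $p$ is the density of $\mu$. The conditional density of each $z_i$ is thus at most $8\le T^2$.

Consider now the $i$-th coordinate of a block $x_j$, and let $x^-$ collect all other coordinates of $x$. The conditional density of this coordinate, given $x^-$ and a vector $z$ encoding $a$, equals
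$$p_i(\cdot\mid x_{j,-i})\,\frac{\Pr(y=a\mid x)}{\Pr(y=a\mid x^-)}\le\frac{\sup_up_i(u\mid x_{j,-i})}{\Pr(y=a\mid x^-)} .$$
The numerator on the right exceeds $T$ with probability at most $\tau_\mu(T)$. Given $x^-$, the sum $S$ takes at most $Q$ values, so $y$ takes at most $4Q$ values. The denominator is therefore smaller than $1/T$ with probability at most $4Q/T$. ∎

## 4 Depth-to-Weight Transfer

We can now convert an arbitrary depth separation into a weight separation.

**Theorem 4.1.** *For every $k\ge2$, there is a constant $c_k$ with the following property. Let $\mu$ have a density on $[0,1]^d$, and let $q\ge\max\{d,2\}$ and $M\ge q^{c_k}$ be integers. Suppose that some $f\in\mathcal R_{k+1}(q,q)$ satisfies*
$$\mathcal E_k(f,\mu;M^{20k},M^{20k})>3/q .$$
*Set $P=q^{c_k}\log^2M$. Then there are a distribution $\nu$ with a density on $[0,1]^D$, where $D\le P$, and a function $F$ with $|F|\le2$, such that*

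1. *$\mathcal E_k(F,\nu;P,M^6)\le1/M$;*
2. *$\mathcal E_k(F,\nu;s,s)\ge1-s^{c_k}/M$ for all $s\ge P$;*
3. *$\tau_\nu(T^2)\le\tau_\mu(T)+P/T$ for all $T\ge3$.*

*Proof.* Let $N=q^3(2q^2)^k$, and let $Q,m,\ell$ be as in Section 3. Both $N$ and $Q$ are bounded by powers of $q$ depending on $k$ only, and $m=O(Q^4\log^2M)$. For sufficiently large $c_k\ge5k+9$, we therefore have
$$N\le M,\qquad2Qm^3\le M,\qquad\max\{md+\ell,\ mQ+2\ell,\ 4Q\}\le P.$$
Take $g$ from Lemma 2.2 and construct $F$ and $\nu$ as in Section 3, so that $D=md+\ell$. Statements 1 and 3 follow from Proposition 3.2.

For statement 2, observe that
$$\operatorname{dist}_\mu(e(\bar g),\mathcal K(M^2))\ge\frac2N-\frac{2\pi}{8N}\ge\frac2Q, \tag{9}$$
so Proposition 2.5 applies. Let $h\in\mathcal R_k(s,s)$ and condition on the smoothing noise. Then $z$ is a function of $y$, and $h(x,z)=h_y(x)$ for a family $(h_a)$ in $\mathcal R_k(s^2,s^2)$. The Cauchy–Schwarz inequality, (5), and Proposition 2.5 give
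$$\|F-h\|_\nu\ge\mathbb E[\sigma(F-h)]\ge1-\frac{14(2s^4)^{k+1}}M\ge1-\frac{s^{5k+9}}M.\qquad∎$$

The transformation loses only a fixed power in hardness, while the dimension grows polylogarithmically in $M$. Depth separations of order $2^{n^{\Omega(1)}}$ hence yield weight separations of the same form. It also amplifies the error from $3/q$ to nearly $1$. For comparison, the zero function has error $\|F\|_\nu\le\sqrt5/2$, since the rounding error has variance at most $1/4$.

## 5 The Equivalence of Weight and Depth Separation

One more ingredient is needed, namely that a separation between depth $k$ and any larger depth already occurs at depth $k+1$. No regularity of the measures is required here.

**Lemma 5.1.** *Let $j>k\ge2$. Suppose that $(f_n)$ is $j$-approximable but not $k$-approximable with respect to $(\mu_n)$. Then there are polynomially bounded integers $q_n\ge\max\{d_n,2\}$ and networks $g_n\in\mathcal R_{k+1}(q_n,q_n)$ such that, for every $c$,*
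$$\mathcal E_k(g_n,\mu_n;n^c,n^c)>3/q_n\quad\text{for infinitely many }n. \tag{10}$$

*Proof.* See Appendix C. ∎

**Theorem 5.2.** *For every $k\ge2$, the following statements are equivalent.*

1. *Large weights add power at depth $k$, that is, $\mathsf L_k\ne\mathsf S_k$.*
2. *One more layer adds power, that is, $\mathsf S_{k+1}\ne\mathsf S_k$.*
3. *For every sequence $(B_n)$ with $\log B_n/\log n\to\infty$, there are a problem $(F_n,\nu_n)$ with $|F_n|\le2$ and a constant $c_0$ such that, for all constants $a$ and $c$,*
$$\mathcal E_k(F_n,\nu_n;n^{c_0},B_n)=O(n^{-a})\qquad\text{and}\qquad\limsup_{n\to\infty}\mathcal E_k(F_n,\nu_n;n^c,n^c)\ge1.$$

*Proof.* Statement 3 implies statement 1 by Definition 1.2.

Assume statement 1. By Theorem 1.3, a problem in $\mathsf L_k\setminus\mathsf S_k$ belongs to $\mathsf S_{3k+3}$. Lemma 5.1, together with (1), then provides a problem $(g_n,\mu_n)\in\mathsf S_{k+1}\setminus\mathsf S_k$. This is statement 2.

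Finally, assume statement 2, and apply Lemma 5.1 to a problem in $\mathsf S_{k+1}\setminus\mathsf S_k$. Choose $j_0$ such that $n^{j_0}\ge q_n^{c_k}$ for all $n$. By (10), there are indices $n_{j_0}<n_{j_0+1}<\cdots$ such that, for $n=n_j$ and $M=n^j$,
$$M\le2^n,\qquad M^6\le B_n,\qquad\mathcal E_k(g_n,\mu_n;M^{20k},M^{20k})>3/q_n. \tag{11}$$
For these $n$, let $(F_n,\nu_n)$ be given by Theorem 4.1. For all other $n$, take $F_n=0$ and let $\nu_n$ be uniform on $[0,1]$.

The quantity $P\le q_n^{c_k}n^2$ is polynomially bounded, so $(F_n,\nu_n)$ is a problem by part 3 of Theorem 4.1. Along the indices $n_j$, the number $M$ outgrows every power of $n$. Parts 1 and 2 of that theorem now give the two assertions in statement 3. ∎

We turn to threshold circuits. Let $\mathsf{TC}^0_k$ be the class of families of Boolean functions computed by nonuniform depth-$k$ circuits of polynomial size, with gates $1\{w\cdot x+w_0\ge1\}$ and polynomially bounded integer weights. Put $\mathsf{TC}^0=\bigcup_k\mathsf{TC}^0_k$. The class $\mathsf{LT}_k$ is defined like $\mathsf{TC}^0_k$, but with arbitrary real weights.

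**Theorem 5.3.** *For every $k\ge2$, the following statements hold.*

1. *If $\mathsf{TC}^0\ne\mathsf{TC}^0_k$, then $\mathsf L_k\ne\mathsf S_k$.*
2. *If $\mathsf{TC}^0=\mathsf{TC}^0_k$, then $\mathsf L_{k+2}=\mathsf S_{k+2}$.*
3. *$\mathsf{LT}_k\ne\mathsf{TC}^0_k$ if and only if $\mathsf{TC}^0_{k+1}\ne\mathsf{TC}^0_k$.*

*Proof.* See Appendix D. ∎

The question of whether large weights can be removed without adding layers is thus answered as follows.

1. *At depth two*, they cannot, and the loss can be exponential in the dimension.
2. *At any given depth $k$*, they can if and only if depth $k+1$ collapses to depth $k$ for networks with polynomially bounded weights.
3. *At some depth*, they can if and only if the depth hierarchy of threshold circuits collapses.

In particular, a norm constraint can rule out every useful approximant of a bounded function, even though a small network of the same depth represents it. The distributions we construct have dependent coordinates, and our results make no claim about a prescribed input distribution such as the uniform one.

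## Appendix A: Proof of Theorem 2.1

Set $B=2^b$ and $m=144b$. Let $a_1,\dots,a_m\in\{1,\dots,B\}$ be coefficients to be chosen below. Draw $u,v\in\{0,1\}^m$ and $\beta\in\{0,1\}$ independently and uniformly, and put
$$S=\sum_{j=1}^ma_ju_jv_j,\qquad y=S+\beta.$$
Let $z$ be the smoothing of the $\ell=\lceil\log(mB+2)\rceil\le9b$ binary digits of $y$. Take $\nu$ to be the distribution of $(\tilde u,\tilde v,z)$, so that $d=2m+\ell\le300b$. On its support, set $F=2(y-S)-1=2\beta-1$.

**Step 1: The upper bounds.** By (2),
$$F=2\sum_{i<\ell}2^ir(z_i)-2\sum_{j\le m}a_jr(\tilde u_j+\tilde v_j-1)-1.$$
Since $2^\ell\le2(mB+2)\le dB$, this network belongs to $\mathcal R_2(2d,dB)$. Its path norm is at most $12\cdot2^\ell+28mB\le26dB$.

For depth three, let
$$p=r(z_0)+\sum_{j:\,a_j\text{ odd}}r(\tilde u_j+\tilde v_j-1).$$
This is an integer in $\{0,\dots,m+1\}$ that is congruent to $\beta$ modulo $2$. Hence
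$$F=-1+2\rho(p)+4\sum_{i=1}^m(-1)^i\rho(p-i),$$
which is a network in $\mathcal R_3(d,d)$.

**Step 2: Correlation with products.** We choose the $a_j$ so that
$$|\mathbb E[F\,\phi(u,y)\,\phi'(v)]|\le175/B \tag{12}$$
for all complex-valued $\phi,\phi'$ bounded by one. The expectation equals
$$\frac12\sum_{l=0}^{mB+1}\mathbb E\bigl[(1\{S=l-1\}-1\{S=l\})\,\phi(u,l)\phi'(v)\bigr],$$
and
$$1\{S=l-1\}-1\{S=l\}=\int_{-1/2}^{1/2}e(\xi(S-l))\,(e(\xi)-1)\,d\xi .$$

The matrix $(e(\xi S))_{u,v}$ is the tensor product of the matrices $\left(\begin{smallmatrix}1&1\\1&e(a_j\xi)\end{smallmatrix}\right)$. Their spectral norms are $2\lambda(a_j\xi)$, where
$$\lambda(\theta)=\sqrt{\frac{1+|\cos\pi\theta|}2}\le1-\frac{\sin^2\pi\theta}8 .$$
Using $mB+2\le145bB$, we find that the left-hand side of (12) is at most
$$145\pi bB\int_{-1/2}^{1/2}|\xi|\prod_{j=1}^m\lambda(a_j\xi)\,d\xi. \tag{13}$$

Now draw the $a_j$ independently and uniformly. For $|\xi|\le1/B$,
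$$\mathbb E\sin^2(\pi a_j\xi)\ge\frac1B\sum_{a\le B/2}4a^2\xi^2\ge\frac{B^2\xi^2}6 .$$
For $1/B\le|\xi|\le1/2$, summing a geometric series gives $|\mathbb E\,e(a_j\xi)|\le1/(2B|\xi|)\le1/2$, and hence $\mathbb E\sin^2(\pi a_j\xi)\ge1/4$. In both cases,
$$\mathbb E\prod_j\lambda(a_j\xi)\le\exp\bigl(-3b\min\{B^2\xi^2,1\}\bigr).$$
The expectation of (13) is therefore at most
$$145\pi bB\Bigl(\frac1{3bB^2}+\frac{\exp(-3b)}4\Bigr)\le\frac{145\pi}B\Bigl(\frac13+\frac1{20}\Bigr)\le\frac{175}B,$$
where we used $b\,4^b\exp(-3b)\le1/5$. As (13) does not depend on $\phi$ and $\phi'$, some choice of the $a_j$ gives (12).

**Step 3: Correlation with networks.** Consider a neuron with weight vector $w$ and bias $c$, and condition on the smoothing noise. Its preactivation has the form $\alpha(u,y)+\alpha'(v)$, with
$$\sup|\alpha|+\sup|\alpha'|\le R:=\|w\|_1+|c|.$$
Expand the neuron by (3) and write the cosines as complex exponentials. This represents it as a combination of products of the kind in (12), with coefficients of total modulus at most $R$. Its correlation with $F$ is thus at most $175R/B$ in absolute value.

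Since $\mathbb EF=0$, summing over the neurons gives $\mathbb E[Fh]\le175\,\Pi(h)/B$. The claim follows from $\|F-h\|_\nu\ge\mathbb E[F(F-h)]=1-\mathbb E[Fh]$. ∎

## Appendix B: Proof of Lemma 3.1

Write $g=G(\rho(l_1),\dots,\rho(l_N))$, where the $l_i$ are the first-layer preactivations. Then $|l_i|\le2N^2$ on the cube, and $G$ is $N^{2k-2}$-Lipschitz in the maximum norm. Set
$$\Delta=\frac1{8N^{2k-1}},\qquad J=\frac{2N^2}\Delta,\qquad\kappa=\frac{\eta^2}N .$$
For a shift $\theta\in[0,1)$, define
$$\phi(u)=\Delta\sum_{j=0}^{J-1}1\{u>(j+\theta)\Delta\},\qquad\bar g=G(\phi(l_1),\dots,\phi(l_N)).$$
We have $|\phi(u)-\rho(u)|\le\Delta$ for $u\le2N^2$. This gives statement 1 and, by (1), the bound $|\bar g|\le Q$. Along a line, each of the $NJ$ indicators changes its value at most once. Statement 2 follows, as $NJ+1\le Q$.

To obtain $\hat g$, replace each indicator $1\{u>c\}$ by the ramp
$$\frac{\rho(u-c)-\rho(u-c-\kappa\Delta)}{\kappa\Delta}. \tag{14}$$
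The first hidden layer then has $2NJ\le Q$ neurons, with weights and biases at most $Q$. The weights of the next affine map are at most $N/\kappa$. Hence $\hat g\in\mathcal R_k(Q,Q/\eta^2)$.

The transition intervals of the ramps are disjoint, so $|\hat g-\bar g|\le\Delta N^{2k-2}\le1$. For fixed $x$ and uniformly distributed $\theta$, some $l_i(x)$ lies in a transition interval with probability at most $N\kappa=\eta^2$. By Fubini's theorem, there is a $\theta$ with $\mu\{\hat g\ne\bar g\}\le\eta^2$, which gives statement 3. ∎

## Appendix C: Proof of Lemma 5.1

Call a sequence of networks *polynomial* if its widths and weights are polynomially bounded. Suppose that the conclusion of the lemma fails. Since $q_n$ can be enlarged to exceed $3n^a$ for any fixed $a$, every polynomial sequence of depth $k+1$ is then $k$-approximable.

We show by induction on $i\ge k$ that every polynomial sequence of depth $i+1$ is $i$-approximable. Assume this for $i$, and consider a polynomial sequence of depth $i+2$,
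$$h_n=c_{n,0}+\sum_{l\le q_n}c_{n,l}\,\rho(g_{n,l}),\qquad|c_{n,l}|\le q_n,\quad g_{n,l}\in\mathcal R_{i+1}(q_n,q_n).$$
Fix $a$, and let $s_{n,l}$ be the least integer $s$ with $\mathcal E_i(g_{n,l},\mu_n;s,s)\le n^{-a}q_n^{-2}$. For each $n$, select an $l$ maximizing $s_{n,l}$. The selected networks form a polynomial sequence of depth $i+1$, so $\max_ls_{n,l}$ is bounded by a polynomial for large $n$.

Replacing every $g_{n,l}$ by its approximant gives a polynomial sequence of depth $i+1$ within $n^{-a}$ of $h_n$. This completes the induction.

By the triangle inequality, every $(i+1)$-approximable sequence is $i$-approximable for all $i\ge k$. Hence $(f_n)$ is $k$-approximable, a contradiction. ∎

## Appendix D: Proof of Theorem 5.3

By padding, we may allow the $n$-th member of a family of Boolean functions to have polynomially many inputs. Circuits are taken to be layered.

### D.1 Auxiliary results

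The first lemma collects standard conversions between networks and circuits, in the spirit of [10].

**Lemma D.1.** *Fix $k\ge2$.*

1. *A threshold circuit of depth $j$ is realized by a ReLU network of depth $j+1$ whose width and weights are polynomial in the size and weights of the circuit. The output of this network lies in $[0,1]$ for all real inputs.*
2. *Let $h\in\mathcal R_k(s,s)$ have $d\le s$ inputs. On $\{0,1\}^d$, it is within $1/s$ of a function $h'=V^{-k}(w_0+\sum_iw_iC_i)$, where $V$ and the $w_i$ are integers and the $C_i$ are threshold circuits of depth $k-1$ with integer weights. All sizes and integers are bounded by a polynomial in $s$.*

*Proof.* For statement 1, use $1\{u\ge1\}=\rho(u)-\rho(u-1)$, valid for $u\in\mathbb Z$.

For statement 2, round all weights toward zero to multiples of $1/V$. By [11, Lemma E.1], two networks in $\mathcal R_k(s,s)$ with the same architecture, $d\le s$ inputs, and weights differing by at most $\delta$ differ by at most $k(s+1)^ks^{k-1}\delta$ on $[0,1]^d$. A polynomially large $V$ thus gives error at most $1/s$.

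On Boolean inputs, the preactivations of layer $l$, multiplied by $V^l$, are now integers of absolute value at most some polynomially large $K$. For such integers, $\rho(u)=\sum_{i=1}^K1\{u\ge i\}$. Each hidden layer therefore becomes one layer of threshold gates. ∎

The second lemma is a minimax argument as in [6]. A Boolean function is extended to smoothed inputs by evaluating it at the nearest vertex.

**Lemma D.2.** *Suppose that the family $\chi_n:\{0,1\}^n\to\{\pm1\}$ is not in $\mathsf{TC}^0_k$. Then there are distributions $\pi_n$ on $\{0,1\}^n$ such that $(\chi_n)$ is $k$-approximable neither with respect to $(\pi_n)$ nor with respect to their smoothings.*

*Proof.* Let $s_n$ be the least integer $s\ge\max\{n,8\}$ such that, for every distribution $\pi$ on $\{0,1\}^n$, some $h\in\mathcal R_k(s,s)$ has $\mathbb E_\pi[\chi_nh]\ge1/2$. It is finite, since $\chi_n$ is itself realized by a network of depth $k$.

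The restrictions of $\mathcal R_k(s_n,s_n)$ to $\{0,1\}^n$ form a compact set. The minimax theorem thus gives a convex combination $h$ of them with $\chi_nh\ge1/2$ at every vertex. By (1), Hoeffding's inequality, and a union bound, some average $h'$ of $O(n(2s_n^2)^{2k})$ draws from this combination satisfies $\chi_nh'\ge1/4$ at every vertex.

If $s_n$ were polynomially bounded, Lemma D.1 and one further gate would place $(\chi_n)$ in $\mathsf{TC}^0_k$. Hence it is not. Whenever $s_n>\max\{n,8\}$, let $\pi_n$ witness the failure of $s_n-1$, and otherwise choose $\pi_n$ arbitrarily.

An approximant $h$ with error at most $1/2$ has $\mathbb E[\chi_nh]\ge1/2$, which proves the first claim. In the smoothed case, the same inequality holds for some fixed value of the no
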